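# Multi-agent congestion cost minimization with constant regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $n$ agents repeatedly crosses a congested network whose transitions and mean team cost are linear in $m$ unknown parameters. Each agent sees only its own costs and talks only to its current neighbors. The known regret bound for this problem grows like $\sqrt K$ in the number $K$ of episodes. We show that, with high probability, the loss from suboptimal decisions need not grow at all.

Let $\Delta_{\min}$ be the smallest positive action gap, $B_\star$ the largest optimal value, and $\sigma_\star^2\le 2B_\star^2$ a variance parameter. With probability $1-\delta$, the pseudo-regret of our decentralized algorithm over infinitely many episodes has leading term $\widetilde O\big(m(m+\log(1/\delta))\sigma_\star^2/\Delta_{\min}\big)$. On the same event, its regret has leading term $\widetilde O(m\sigma_\star\sqrt K)$ for every $K$. A restarted version obeys the first bound in expectation, with $\log K$ in place of $\log(1/\delta)$. The minimum cost enters only through logarithms. We prove that these rates are optimal up to logarithmic factors whenever the cost model has no more parameters than the transition model.

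## 1 INTRODUCTION

A fleet that crosses the same road network every day should eventually stop making routing mistakes. Trivedi and Hemachandra (2023) model such a fleet as a decentralized stochastic shortest path (SSP) problem. It has $n$ agents with private congestion costs and a linear mixture transition kernel of dimension $nd$. Their main theorem bounds the regret of their MACCM algorithm over $K$ episodes by

$$\widetilde O\Big(B_\star^{3/2}d\sqrt{nK/c_{\min}}+B_\star^2nd^2/c_{\min}\Big),\tag{1}$$

where $c_{\min}$ is the smallest cost of a step.

Later work has stayed at the $\sqrt K$ scale. Di et al. (2023) obtained the minimax rate $\widetilde O(dB_\star\sqrt K)$ for one agent with known costs, and Chavan et al. (2025) proved a $\sqrt K$ lower bound for $n$ agents. Such lower bounds use a network that is tuned to $K$. They leave open how much must be lost on a network that stays fixed. We answer this question in terms of the smallest action gap, which is positive on every finite network. Our contributions are as follows.

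a) Section 3 gives a decentralized algorithm, Layered MACCM, whose pseudo-regret is bounded independently of $K$ with high probability (Theorem 1). More generally, for every $\epsilon$ at once, we bound the total loss from all episodes that lose at least $\epsilon$. The algorithm does not know $K$, $B_\star$, $c_{\min}$ or the gaps.

b) In the $\sqrt K$ bound, the same algorithm replaces $B_\star^{3/2}/\sqrt{c_{\min}}$ by $\sigma_\star$. This is at most $\sqrt2B_\star$, and at most $\sqrt{B_\star}$ when transitions are deterministic. With restarts, the expected regret is logarithmic in $K$, up to $\log\log K$ factors (Theorem 2).

c) Section 5 proves matching lower bounds, which hold even for a central controller (Theorem 6). In particular, the gap-dependent rate is quadratic in the dimension. The same instances show that the factor $d\sqrt n$ in (1) must be corrected to $nd$ (Remark 1).

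To our knowledge, the gap-dependent results are new for linear mixture SSPs even when $n=1$.

## 2 PROBLEM SETTING

Agents $1,\dots,n$ move on a finite network. The global state $s\in\mathcal S$ lists their nodes. An episode starts at $s_{init}$ and ends at the state $g$ in which all agents have arrived. In a state $s\ne g$, the joint actions form a finite set $\mathcal A(s)=\prod_i\mathcal A^i(s)$.

At step $t$ all agents see $s_t$. Agent $i$ chooses $a^i_t$, then observes its own cost $c^i_t$ and the next state $s'_t$. It observes neither the actions nor the costs of the others. We set $s_{t+1}=s'_t$, unless $s'_t=g$, in which case a new episode starts.

In the congestion model, $c^i_t$ is a private efficiency factor times the number of agents on the link of agent $i$. We do not need this form, and we allow random costs. Let $\mathcal F_t$ be the history up to and including $(s_t,a_t)$. Given $\mathcal F_t$, we require that $s'_t\sim\mathbb P(\cdot|s_t,a_t)$, and that the team cost $\bar c_t=\frac1n\sum_ic^i_t$ has mean $\bar c(s_t,a_t)\ge c_{\min}>0$. Costs are scaled so that $\bar c_t\in[0,1]$.

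**Assumption 1 (Proper policy).** Some stationary policy reaches $g$ almost surely from every state.

**Assumption 2 (Linear transitions).** We have $\mathbb P(s'|s,a)=\langle\phi(s'|s,a),\theta^\star\rangle$ with known features in $\mathbb R^{nd}$ and $\|\theta^\star\|\le\sqrt{nd}$. For every $V:\mathcal S\to[0,1]$, we have $\|\sum_{s'}\phi(s'|s,a)V(s')\|\le\sqrt{nd}$.

**Assumption 3 (Consensus matrices).** After each step a random row stochastic matrix $L_t$ is drawn, and agent $i$ hears agent $j$ whenever $L_t(i,j)>0$. Conditionally on the past, $\mathbb E L_t$ is column stochastic and $\|\mathbb E[L_t^\top(I-\mathbf 1\mathbf 1^\top/n)L_t]\|\le\rho$, for a known $\rho<1$.

**Assumption 4 (Linear team cost).** We have $\bar c(s,a)=\langle\psi(s,a),w^\star\rangle$ with known features in $\mathbb R^k$ and $\|\psi(s,a)\|,\|w^\star\|\le\sqrt k$.

These follow the four assumptions of Trivedi and Hemachandra (2023). We state the third conditionally on the past and take $\rho$ as known. We take the cost model to be exact, as they do when they identify their regret with the true regret. We need neither their rank condition nor their lower bound on the positive entries of $L_t$. Put

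$$m=nd+k,\qquad \tau=\frac{2n}{1-\rho}.$$

**Proposition 1.** Suppose that each agent starts with one message and always forwards all the messages it holds. After $h$ steps, everyone holds all $n$ messages, except with probability at most $n^2e^{-h/\tau}$.

Write $\mathbb PV(s,a)$ and $\mathbb VV(s,a)$ for the mean and variance of $V(s')$ when $s'\sim\mathbb P(\cdot|s,a)$. The optimal value $V^\star$ is finite, vanishes at $g$, and satisfies $V^\star(s)=\min_a\{\bar c(s,a)+\mathbb PV^\star(s,a)\}$ (Bertsekas and Tsitsiklis, 1991). Let $B_\star=\max\{1,\max_sV^\star(s)\}$.

The *gap* of a joint action is

$$\Delta(s,a)=\bar c(s,a)+\mathbb PV^\star(s,a)-V^\star(s)\in[0,2B_\star].$$

Let $\Delta_{\min}$ be the smallest positive gap, assuming there is one. Put $\Delta_t=\Delta(s_t,a_t)$, and let $r_j$ be the sum of $\Delta_t$ over episode $j$. The regret and the pseudo-regret are

$$R_K=\sum_{t\text{ in episodes }1,\dots,K}\bar c_t-KV^\star(s_{init}),\qquad G_K=\sum_{j=1}^Kr_j .$$

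Their difference is a sum of martingale increments. It typically has size $\sqrt K$ even under the optimal policy. Bounds below the $\sqrt K$ scale must therefore concern $G_K$ or $\mathbb ER_K$.

Finally, let $v(s,a)=\bar c(s,a)+\mathbb VV^\star(s,a)$. Define $\sigma_\star^2$ as the least number for which some $U:\mathcal S\to[0,\sigma_\star^2]$ satisfies

$$v(s,a)\le U(s)-\mathbb PU(s,a)+3B_\star\Delta(s,a)\qquad\text{for all }s\ne g,\ a\in\mathcal A(s).\tag{2}$$

Thus $\sigma_\star^2$ bounds the expected noise accumulated in an episode, beyond the part that can be charged to its gaps.

**Proposition 2.** We have $0<\sigma_\star^2\le2B_\star^2$. If the transitions are deterministic, then $\sigma_\star^2\le B_\star$.

Both propositions are proved in Appendix A.1.

## 3 LAYERED MACCM ALGORITHM

All agents plan from the same *published* estimates. Each can therefore compute the joint action and play its own component.

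**One regression for transitions and costs.** Let $\mathcal Z=\mathcal S\cup\{\circ\}$, where the extra symbol stands for the cost. Define

$$\vartheta=\frac{(\theta^\star,w^\star)}{\sqrt m},\qquad x_{s'}(s,a)=\sqrt m\,(\phi(s'|s,a),0),\qquad x_\circ(s,a)=\sqrt m\,(0,\psi(s,a)).$$

We usually omit $(s,a)$. The numbers $p_z=\langle x_z,\vartheta\rangle$ are the transition probabilities and the mean cost.

Apply Assumption 2 to the indicators of the sets where one coordinate of $\phi$ is positive or negative. This shows that each coordinate has absolute sum at most $2\sqrt{nd}$ over $s'$. Hence

$$\|\vartheta\|\le1,\qquad 1\le\sum_z\|x_z\|\le2m^2.\tag{3}$$

The responses of agent $i$ are $Y^i_{t,z}=\mathbb 1\{s'_t=z\}$ for $z\in\mathcal S$, and $Y^i_{t,\circ}=c^i_t$.

**Layers.** Fix $\delta\in(0,1)$ and put $\iota=\log(e/\delta)$. Layer $\ell=1,2,\dots$ uses the constants

$$\lambda_\ell=2^{\ell+1}\log(200m\iota),\qquad\beta_\ell=640(m\lambda_\ell+\iota),\qquad h_\ell=\lceil\tau(2\lambda_\ell+\iota)\rceil .$$

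It holds a working matrix $\Sigma_\ell$, a private vector $b^i_\ell$ for each agent, and a published pair $(\bar\Sigma_\ell,\hat\vartheta_\ell)$. At each $(s,a)$, the published pair defines

$$\hat p_{\ell,z}=\langle x_z,\hat\vartheta_\ell\rangle,\qquad\xi_{\ell,z}=\sqrt{\beta_\ell}\,\|x_z\|_{\bar\Sigma_\ell^{-1}},\qquad\nu_{\ell,z}=|\hat p_{\ell,z}|+\xi_{\ell,z},\qquad u_\ell=\sum_z\frac{\xi_{\ell,z}^2}{\nu_{\ell,z}}.$$

Terms with $x_z=0$ are left out of all sums. The number $u_\ell$ measures the uncertainty of layer $\ell$ about $(s,a)$.

The *depth* $\ell(s,a)$ is the first $\ell$ with $u_\ell(s,a)\ge e^{-\lambda_\ell}$. It is finite, because a layer that still holds its initial pair $(I,0)$ has $u_\ell\ge1$ by (3).

**Planning.** Let $\mathcal C_\ell(s,a)$ be the set of $q\in[0,1]^{\mathcal Z}$ with $\sum_{z\in\mathcal S}q_z=1$ and $|q_z-\hat p_{\ell,z}|\le\xi_{\ell,z}$ for all $z$. Write $q[V]=q_\circ+\sum_{s'}q_{s'}V(s')$, and define

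$$\mathcal C(s,a)=\bigcap_{\ell\le\ell(s,a)}\mathcal C_\ell(s,a),\qquad\mathcal TV(s)=\min_a\min_{q\in\mathcal C(s,a)}q[V],\qquad\mathcal TV(g)=0.\tag{4}$$

The optimistic value is the increasing limit $V=\lim_j\mathcal T^j0$. If it is finite, it is a fixed point of $\mathcal T$. The joint action at $s$ is then the first minimizer in (4), in an order fixed in advance. If the limit is infinite, or some $\mathcal C(s,a)$ is empty, a fixed default policy is used.

**Algorithm 1 (Layered MACCM, for agent $i$).** Every layer starts *idle*, with $\Sigma_\ell=\bar\Sigma_\ell=I$ and $b^i_\ell=\hat\vartheta_\ell=0$. At each step $t$:

1. Compute the joint action $a_t$ from the published pairs. Play $a^i_t$, and observe $c^i_t$ and $s'_t$.
2. Let $\ell=\ell(s_t,a_t)$. If layer $\ell$ is busy, it *discards* the step. Otherwise it *stores* the step:
$$\Sigma_\ell\leftarrow\Sigma_\ell+\sum_z\frac{x_zx_z^\top}{\nu_{\ell,z}},\qquad b^i_\ell\leftarrow b^i_\ell+\sum_z\frac{x_zY^i_{t,z}}{\nu_{\ell,z}} .$$
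3. If the step was stored and $\operatorname{tr}\big(\bar\Sigma_\ell^{-1}(\Sigma_\ell-\bar\Sigma_\ell)\big)\ge1$, start a *broadcast* of the last $k$ coordinates of $\Sigma_\ell^{-1}b^i_\ell$. Layer $\ell$ is then *busy* for the next $h_\ell$ steps.
4. Forward all vectors held for ongoing broadcasts.
5. For each layer $\ell'$ whose busy period ends with this step, *publish* $\bar\Sigma_{\ell'}\leftarrow\Sigma_{\ell'}$ and $\hat\vartheta_{\ell'}\leftarrow\frac1n\sum_j\Sigma_{\ell'}^{-1}b^j_{\ell'}$. A vector that has not arrived is replaced by zero.

The matrices are block diagonal, so the first $nd$ coordinates of $\Sigma_\ell^{-1}b^i_\ell$ are the same for all agents. As in MACCM, only cost parameters are sent. Here they are relayed instead of mixed.

## 4 MAIN RESULTS AND OUTLINE OF PROOFS

Throughout, $C$ denotes an absolute constant that may change from line to line. For real $M\ge1$ let

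$$\Lambda_M=\log\frac{m\tau\iota B_\star M}{c_{\min}},\qquad\Gamma_M=m\Lambda_M(m\Lambda_M+\iota),\qquad\Upsilon_M=m\tau\Lambda_M(\Lambda_M+\iota).$$

For $0<\epsilon\le2B_\star$ let

$$\Phi(\epsilon)=\Gamma_{2B_\star/\epsilon}\Big(\frac{\sigma_\star^2}{\epsilon}+B_\star\Big)+B_\star\Upsilon_{2B_\star/\epsilon}.$$

This quantity does not depend on $K$, even logarithmically.

**Theorem 1.** Under Assumptions 1–4, with probability at least $1-\delta$, every episode of Algorithm 1 ends and the following statements hold together.

(a) For every $K\ge1$,
$$\max\{R_K,G_K\}\le C\big(\sigma_\star\sqrt{K\Gamma_K}+B_\star(\Gamma_K+\Upsilon_K)\big).$$

(b) For every $\epsilon\in(0,2B_\star]$,
$$\sum_{j=1}^\infty r_j\,\mathbb 1\{r_j\ge\epsilon\}\le C\,\Phi(\epsilon).$$

(c) The pseudo-regret is bounded:
$$\sup_KG_K\le C\,\Phi(\Delta_{\min})=\widetilde O\Big(m(m+\iota)\Big(\frac{\sigma_\star^2}{\Delta_{\min}}+B_\star\Big)+B_\star m\tau\iota\Big).$$

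Parts (b) and (c) remain true if the first episode starts from any other state.

In particular, the team plays at most $C\Phi(\Delta_{\min})/\Delta_{\min}$ suboptimal joint actions in its whole lifetime.

**Theorem 2.** Run Algorithm 1 in phases $j=1,2,\dots$ of $2^{2^j}$ steps. In phase $j$, restart it from the current state with $\iota=2^{j+1}$. Then, for every $K$,

$$\mathbb ER_K\le C\bar\Lambda^3\Big[m(m+\log K)\Big(\frac{\sigma_\star^2}{\Delta_{\min}}+B_\star\Big)+B_\star m\tau\log(eK)\Big],\qquad\bar\Lambda=\log\frac{2m\tau B_\star^2\log(eK)}{c_{\min}\Delta_{\min}}.$$

The proofs are in Appendices A.2 and A.3. They rest on the four results below, which concern the *ideal run*. In this run, any vector missing at line 5 is supplied to the agent anyway. The actual run coincides with it unless a broadcast misses its deadline.

**Work done by a layer:** Each layer is used only finitely often, however long the algorithm runs.

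**Lemma 1.** Over the entire run, layer $\ell$ starts at most $9m\lambda_\ell$ broadcasts, discards at most $9m\lambda_\ell h_\ell$ steps, and satisfies $\|\Sigma_\ell\|\le e^{6\lambda_\ell}$. The sum of $\min\{1,u_\ell\}$ over the steps that it stores is at most $20m\lambda_\ell\beta_\ell$.

**Validity of the published estimates:** Because of Lemma 1, a confidence radius that does not grow with time is enough.

**Theorem 3.** Let $\mathcal E$ be the event that every pair ever published satisfies $\|\hat\vartheta_\ell-\vartheta\|^2_{\bar\Sigma_\ell}\le\beta_\ell$. Then $\Pr(\mathcal E)\ge1-\delta/4$.

**Planning analysis:** The plan may change infinitely often, and the usual analysis charges $B_\star$ for each change. We show that changes caused by deep layers are harmless.

Fix $\ell_0\ge1$. Define $\widetilde{\mathcal T}$ and $\widetilde V$ as in (4), but intersect only over $\ell\le\min\{\ell_0,\ell(s,a)\}$. Then $\widetilde V$ changes only when one of the first $\ell_0$ layers publishes.

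**Theorem 4.** On $\mathcal E$, at every step, $0\le\widetilde V\le V\le V^\star$. If $\eta=16B_\star e^{-\lambda_{\ell_0}/2}/c_{\min}$ is at most $1$, then also $V\le(1+\eta)\widetilde V$.

**Regret on windows:** A *window rule of size $M$* is a sequence of $\mathcal F_t$-measurable variables $\chi_t\in\{0,1\}$ with two properties:

- Once $\chi_t=1$, it stays $1$ until the episode ends.
- At most $M$ episodes contain a step with $\chi_t=1$.

Write $v_t=v(s_t,a_t)$.

**Theorem 5.** Fix a window rule of size $M$ and a number $\iota'\ge1$. On $\mathcal E$, outside an event of probability at most $2e^{-\iota'}$,

$$\sum_{t=1}^\infty\chi_t\Delta_t\le C\big(\sigma_\star\sqrt{M\Gamma_M}+B_\star(\Gamma_M+\Upsilon_M+\iota')\big),$$
$$\sum_{t=1}^\infty\chi_tv_t\le C\big(\sigma_\star^2M+B_\star^2(\Gamma_M+\Upsilon_M+\iota')\big).$$

These bounds do not depend on when the windows occur. To see why this gives constant regret, open a window at the first suboptimal action of an episode. Then $M$ windows lose at least $M\Delta_{\min}$, while Theorem 5 allows them only about $\sigma_\star\sqrt{M\Gamma_M}$. So $M$ is bounded. Part (b) of Theorem 1 uses the same idea at all dyadic scales.

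## 5 HARD INSTANCES

The following lower bound holds for any learner, including a randomized central controller that knows the costs and $K$.

**Theorem 6.** Let $nd\ge17$ and let $B\ge4$ be an integer. Suppose that

$$3B\le\sigma^2\le\tfrac34B^2,\qquad0<\Delta\le\frac{\sigma^2}{96B},\qquad0<\delta\le\tfrac14,\qquad K\ge C\Big(\frac{nd\,\iota\,\sigma^2}{\Delta^2}\Big)^3.$$

Consider the instances that satisfy Assumptions 1–4 with unit costs, $k=1$, $B_\star=B$, $\sigma_\star\le\sigma$ and $\Delta_{\min}\ge\Delta$. For every learner:

(a) On some such instance, with probability at least $\delta$,
$$G_K\ge\frac{nd\,(nd+\iota)\,\sigma^2}{C\Delta}.$$

(b) On some such instance,
$$\mathbb ER_K\ge\frac{nd\,(nd+\log K)\,\sigma^2}{C\Delta}.$$

When $k=O(nd)$, this matches the leading terms of Theorems 1(c) and 2 up to logarithmic factors.

In the hard networks the agents travel together. Their first joint action determines the probability of a detour of length $B$. The usual hypercube instances have a minimum gap that is smaller than a typical gap by a factor of order $nd$. We use an error-correcting code instead, so that all positive gaps are comparable. The details are in Appendix B.

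**Remark 1.** Tuning $\Delta$ to $K$ in the same instances gives the following. For $K\ge2(ndB/\sigma)^2$, every learner has, on some instance,

$$R_K\ge\Big(\frac{nd-1}{140}-3\Big)\sigma\sqrt K$$

with probability at least $1/8$. For $\sigma\asymp B$ this is the rate of the lower bound of Min et al. (2022) in dimension $nd$. So the leading term of Theorem 1(a) is also optimal, up to logarithms, when $k=O(nd)$. It follows as well that (1), read as a bound on the true regret, needs $nd$ in place of $d\sqrt n$.

## 6 RELATED WORK

Min et al. (2022) introduced linear mixture SSPs and proved the lower bound $\Omega(dB_\star\sqrt K)$. Di et al. (2023) matched it with $\widetilde O(dB_\star\sqrt K+d^2B_\star)$, for known costs and a known bound on $B_\star$. For $n$ agents, Chavan et al. (2025) proved the lower bound $\Omega(2^{-n}d\sqrt{KB_\star/n})$. Variance-dependent bounds for finite-horizon linear mixture models appear in Zhao et al. (2023).

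The closest gap-dependent result for SSPs is that of Chen et al. (2022). It concerns one agent in the different linear MDP model. Their expected regret is $O\big(d^3B_\star^4c_{\min}^{-2}\Delta_{\min}^{-1}\log^5(dB_\star K/c_{\min})\big)$, and their lower bound is $\Omega(dB_\star^2/\Delta_{\min})$.

For finite horizon $H$, gap-dependent bounds were developed in the tabular case by Simchowitz and Jamieson (2019). He et al. (2021a) obtained $\widetilde O(d^2H^5/\Delta_{\min})$ for linear mixture models, with logarithmic growth in $K$, and a lower bound linear in $d$. For linear MDPs, Papini et al. (2021) obtained constant regret under a condition on the features. Zhang et al. (2024) obtained the constant bound $\widetilde O(d^3H^5/\Delta_{\min})$ without that condition. The recent upper bound and general lower bound of Zhang et al. (2026) for linear MDPs differ by a factor $d$.

Several of our tools come from earlier work.

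- Sorting samples into layers goes back to Auer (2002). He et al. (2021b) used it for uniform-PAC guarantees in the sense of Dann et al. (2017). Theorem 1(b) is a pathwise guarantee of that kind.
- Zhang et al. (2024) compare their value estimate with one truncated at a finite layer. Theorem 4 is a counterpart for SSP fixed points.
- Weights that combine variance and uncertainty follow Zhou and Gu (2022). Regression on all next-state indicators was used by Li et al. (2024).
- Optimistic planning follows Jaksch et al. (2010), and rare updates follow Abbasi-Yadkori et al. (2011).
- Martínez-Rubio et al. (2019) treat communication as a delay with an additive cost.
- The smoothing step in Appendix B.1 adapts the mixture bound of Kakade and Ng (2004). Appendix B.2 uses the change of measure of Lai and Robbins (1985).

## 7 DISCUSSION

On a fixed network, a decentralized team makes finitely many mistakes with high probability. When $k=O(nd)$, their worst-case cost for a given gap is, to leading order and up to logarithms, the same as for a central controller. Outside logarithms, the communication network affects only an additive term.

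We do not know whether that term is optimal, or what the right dependence on $k$ is when $k\gg nd$. The algorithm needs a bound on $\rho$. Like MACCM, it plans over the joint state space, and we make no claim about running time. Agents transmit neither costs nor actions, but each can compute the joint action and sees the relayed parameters. We therefore claim no formal privacy guarantee.

# APPENDIX

Appendix A proves the upper bounds and Appendix B the lower bounds. Appendix C proves the intermediate lemmas, and Appendix D lists standard facts.

In Appendices A and C we abbreviate $B=B_\star$ and $\sigma=\sigma_\star$. We also write $\mathbb P_tF=\mathbb PF(s_t,a_t)$ and $\mathbb V_tF=\mathbb VF(s_t,a_t)$. Every $\lambda=\lambda_\ell$ satisfies

$$e^{\lambda/4}\ge\max\{200m\iota,\lambda\},\tag{5}$$

and $\sum_\ell e^{-\lambda_\ell}\le1/4$.

## A PROOFS OF THE MAIN RESULTS

### A.1 Proofs of Propositions 1 and 2

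*Proposition 1.* Fix a message, held by a set $J$ of $r\ge1$ agents. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$, $f=\Pi\mathbf 1_J$ and $y=L_t\mathbf 1_J\in[0,1]^n$. Then $\|f\|^2=r(n-r)/n$.

Since $L_t\mathbf 1=\mathbf 1$, we have $\langle f,y\rangle=\langle f,\Pi L_tf\rangle$. Assumption 3 gives $\mathbb E\langle f,y\rangle\le\sqrt\rho\,\|f\|^2$. Since $\mathbb E\sum_iy_i=r$, we also have $\mathbb E\langle f,y\rangle=\|f\|^2-\mathbb E\sum_{i\notin J}y_i$. Therefore

$$\mathbb E\sum_{i\notin J}y_i\ge(1-\sqrt\rho)\|f\|^2\ge\frac{n-r}{\tau}.$$

Every agent with $y_i>0$ receives the message. So the expected number of agents without it shrinks by a factor $1-1/\tau$ at each step. Markov's inequality and a union bound over the $n$ messages finish the proof. ∎

*Proposition 2.* We have $V^\star(s)-\mathbb PV^\star=\bar c-\Delta\le\bar c$, and hence $V^\star(s)^2-(\mathbb PV^\star)^2\le2B\bar c$. The function $U=(2B+1)V^\star-(V^\star)^2$ takes values in $[0,2B^2]$, and

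$$U(s)-\mathbb PU\ge(2B+1)(\bar c-\Delta)+\mathbb VV^\star-2B\bar c\ge v-3B\Delta .$$

For deterministic transitions, $v=\bar c$ and $U=V^\star$ satisfies (2). Finally, (2) at an optimal action gives $\sigma^2\ge c_{\min}$. ∎

### A.2 Proof of Theorem 1

**Step 1: the good event.** By Proposition 1, Lemma 1 and (5), some broadcast of the ideal run misses its deadline with probability at most

$$\sum_\ell9m\lambda_\ell\,n^2e^{-2\lambda_\ell-\iota}\le\delta\sum_\ell e^{-\lambda_\ell}\le\delta/4 .$$

It therefore suffices to study the ideal run.

Put $\alpha_i=2^{-i}B$. For integers $M\ge1$ we define the following window rules of size $M$.

- Rule $(0,M)$ selects all steps of the first $M$ episodes.
- For $i\ge1$, rule $(i,M)$ opens a window at the first step at which the gaps of the current episode, including the present step, sum to at least $\alpha_i$. It opens only the first $M$ such windows.

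Apply Theorem 5 to rule $(i,M)$ with $\iota'=\log(20(i+1)^2M^2/\delta)$, and note that $\iota'\le C(\Gamma_M+i)$. Step 2 excludes one more event of probability $e^{-\iota'}$ for each rule $(0,M)$. All these events have total probability at most $3(\pi^2/6)^2\delta/20<\delta/2$. We work on $\mathcal E$ and outside these events. The total failure probability is at most $\delta$.

**Step 2: part (a).** Rule $(0,K)$ gives the bound on $G_K$. It also shows that the sum of $v_t$ over the first $K$ episodes is at most

$$\bar X=C\big(\sigma^2K+B^2(\Gamma_K+\Upsilon_K)\big).$$

Since $v_t\ge c_{\min}$, these episodes end.

Telescoping $V^\star$ along each episode gives $R_K-G_K=\sum_tZ_t$, where

$$Z_t=\chi_t\big(\bar c_t-\bar c(s_t,a_t)+V^\star(s'_t)-\mathbb P_tV^\star\big).$$

Here $|Z_t|\le2B$ and $\mathbb E[Z_t^2|\mathcal F_t]\le2\chi_tv_t$. Apply Lemma 4 with $\gamma=\min\{1/(2B),\sqrt{\iota'/\bar X}\}$. It gives $\sum_tZ_t\le3\sqrt{\bar X\iota'}+2B\iota'$. Since $\iota'\le C\Gamma_K$, part (a) follows.

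**Step 3: part (b).** Fix $K$ and let

$$S_i=\sum_{j\le K}r_j\mathbb 1\{r_j\ge\alpha_i\}\le G_K<\infty .$$

Choose $i_0\ge0$ with $\alpha_{i_0}<\epsilon\le2\alpha_{i_0}$. It suffices to show $S_{i_0}\le C\Phi(\epsilon)$ and then let $K\to\infty$. We may assume $S_{i_0}>0$.

The sequence $S_i$ is bounded, so some integer $\kappa\ge0$ maximizes $4^{-\kappa}S_{i_0+\kappa}$. Put $i=i_0+\kappa$. Then

$$S_{i_0}\le4^{-\kappa}S_i,\qquad S_{i+1}\le4S_i,\qquad S_i\ge\alpha_i.$$

Let $M=\lfloor8S_i/\alpha_i\rfloor$. The number of episodes $j\le K$ with $r_j\ge\alpha_{i+1}$ is at most $S_{i+1}/\alpha_{i+1}$, and hence at most $M$. So rule $(i+1,M)$ opens a window in each of them.

If $r_j\ge\alpha_i$, the gaps inside the window sum to at least $r_j-\alpha_{i+1}\ge r_j/2$. Theorem 5 therefore gives

$$S_i\le C\Big(\sigma\sqrt{\Gamma_MS_i/\alpha_i}+B(\Gamma_M+\Upsilon_M+i)\Big).$$

Solving this inequality,

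$$S_i\le C\Big(\Gamma_M\Big(\frac{\sigma^2}{\alpha_i}+B\Big)+B\Upsilon_M+Bi\Big).\tag{6}$$

It remains to bound $\Lambda_M$. Since $\sigma^2\le2B^2$ and $B/\alpha_i=2^i$, inequality (6) gives $M\le C4^im^2\tau\iota\Lambda_M^2$. Hence

$$\Lambda_M=\Lambda_1+\log M\le C(\Lambda_1+i)+2\log\Lambda_M,$$

and so $\Lambda_M\le C(\Lambda_1+i)$.

We have $2^{i_0}\le2B/\epsilon$. Thus both $\Lambda_M$ and $i$ are at most $C(1+\kappa)\Lambda_{2B/\epsilon}$. Also $1/\alpha_i\le2^{\kappa+1}/\epsilon$. Substituting in (6),

$$S_{i_0}\le4^{-\kappa}S_i\le C\,2^{-\kappa}(1+\kappa)^2\Phi(\epsilon)\le C\Phi(\epsilon).$$

**Step 4: part (c).** Each $r_j$ is either zero or at least $\Delta_{\min}$, so (c) is (b) with $\epsilon=\Delta_{\min}$. The starting state was used only in the formula for $R_K$. ∎

### A.3 Proof of Theorem 2

Let $T_j=2^{2^j}$, and let $\Phi_j$ be $\Phi(\Delta_{\min})$ evaluated at $\iota=2^{j+1}$. Doubling $\iota$ multiplies $\Lambda_M$ by at most $3/2$, because $\Lambda_M\ge\log4$. So $\Phi_j\le\Phi_{j+1}\le3\Phi_j$.

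The failure probability of phase $j$ is $e^{1-2^{j+1}}\le1/T_j$, and every gap is at most $2B$. By Theorem 1(c), the expected sum of gaps in phase $j$, given the earlier phases, is at most $C\Phi_j$.

Let $T$ be the number of steps in the first $K$ episodes. Telescoping $V^\star$ gives, for every $t_0$,

$$c_{\min}\,\mathbb E\min\{T,t_0\}\le KB+\mathbb E\sum_{t\le\min\{T,t_0\}}\Delta_t.\tag{7}$$

Take $t_0=T_1+\dots+T_j$. By Markov's inequality, the first $K$ episodes extend into phase $j+1$ with probability at most

$$\frac{C3^j(KB+\Phi_1)}{c_{\min}T_j}.$$

Let $j_0$ be the first $j\ge1$ with $T_j\ge((KB+\Phi_1)/c_{\min})^2$. Then

$$\mathbb EG_K\le Cj_0\Phi_{j_0}+C\Phi_1\sum_{j\ge j_0}9^jT_j^{-1/2}\le Cj_0\Phi_{j_0}.$$

By (7), $\mathbb ET<\infty$. Optional stopping therefore gives $\mathbb ER_K=\mathbb EG_K$.

Finally, $2^{j_0}\le C(\log K+\bar\Lambda)$. Hence $j_0\le C\bar\Lambda$, and the logarithm $\Lambda_{2B/\Delta_{\min}}$ inside $\Phi_{j_0}$ is at most $C\bar\Lambda$. Substituting these bounds gives the theorem. ∎

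### A.4 Proof of Theorem 3

Fix a layer and drop its index. Let $Y_{t,z}=\frac1n\sum_iY^i_{t,z}$, which has conditional mean $p_z$. For a stored step $t$, let $A_t=\sum_zx_zx_z^\top/\nu_z$. Here and below, $x_z$, $p_z$, $\xi_z$ and $\nu_z$ are evaluated at step $t$.

Take a net $\mathcal N$ of the Euclidean ball of radius $\sqrt\beta$, with mesh $\frac14\sqrt\beta e^{-3\lambda}$. It can be chosen with at most $(1+8e^{3\lambda})^m\le e^{4m\lambda}$ points.

Fix $y\in\mathcal N$ and put $f_z=\langle x_z,y\rangle/\nu_z$. Call a stored step *regular* if $|f_z|\le1$ and $p_z\le\nu_z$ for all $z$. This event is $\mathcal F_t$-measurable. Let $Z_t=\sum_zf_z(Y_{t,z}-p_z)$ at regular steps, and $Z_t=0$ at all other steps.

At a regular step, $\sum_zf_zY_{t,z}=f_{s'_t}+f_\circ\bar c_t$. Therefore

$$|Z_t|\le4,\qquad\mathbb E[Z_t^2|\mathcal F_t]\le2\sum_zp_zf_z^2\le2y^\top A_ty .$$

Apply Lemma 4 with $\gamma=1/16$ and $\iota'=5m\lambda+\iota$, and take a union bound over $\mathcal N$. With probability at least $1-\delta e^{-\lambda}$, for all $y\in\mathcal N$ and at all times,

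$$\sum_tZ_t\le\tfrac18\|y\|_\Sigma^2+\tfrac18\beta.\tag{8}$$

We now use induction over the publications of the layer. The initial pair is valid by (3). Suppose that all earlier pairs are valid and that $\Sigma$ is about to be published. Then $p_z\le\nu_z$ at every stored step. Let

$$S=\sum_{t\text{ stored}}\sum_z\frac{x_z(Y_{t,z}-p_z)}{\nu_z},\qquad\text{so that}\qquad\hat\vartheta-\vartheta=\Sigma^{-1}(S-\vartheta).$$

If $S\ne0$, put $y_0=\frac34\sqrt\beta\,\Sigma^{-1}S/\|S\|_{\Sigma^{-1}}$. By Lemma 1, $I\preceq\Sigma\preceq e^{6\lambda}I$. So some $y\in\mathcal N$ has $\|y-y_0\|_\Sigma\le\frac14\sqrt\beta$, and therefore $\|y\|_\Sigma\le\sqrt\beta$.

The matrix $\Sigma$ dominates every matrix that this layer published earlier. Hence $|\langle x_z,y\rangle|\le\xi_z\le\nu_z$ at every stored step, so all stored steps are regular for $y$. Now (8) gives

$$\tfrac12\sqrt\beta\,\|S\|_{\Sigma^{-1}}\le\langle y,S\rangle\le\tfrac14\beta .$$

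Thus $\|\hat\vartheta-\vartheta\|_\Sigma\le\frac12\sqrt\beta+1\le\sqrt\beta$. A union bound over the layers completes the proof. ∎

### A.5 Proof of Theorem 4

The operator $\mathcal T$ is monotone. Hence

$$V'\ge0\ \text{ and }\ \mathcal TV'\le V'\quad\Longrightarrow\quad V\le V'.\tag{9}$$

On $\mathcal E$, the true vector $p$ lies in every $\mathcal C_\ell(s,a)$. So $\mathcal TV^\star\le V^\star$, which gives $V\le V^\star$. The operator $\widetilde{\mathcal T}$ minimizes over larger sets, so $\widetilde V\le V$.

We apply (9) to $V'=(1+\eta)\widetilde V$. Fix $s\ne g$, and let $(a,q)$ attain the minimum in $\widetilde V(s)=\widetilde{\mathcal T}\widetilde V(s)$.

If $\ell(s,a)\le\ell_0$, then $q\in\mathcal C(s,a)$, and $q[V']\le(1+\eta)q[\widetilde V]=V'(s)$.

Otherwise $q\in\mathcal C_{\ell_0}(s,a)$ and $u_{\ell_0}(s,a)<e^{-\lambda_{\ell_0}}$. Lemma 2 gives $p[\widetilde V]\le\widetilde V(s)+\eta c_{\min}/2$. Since $\eta\le1$,

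$$p[V']=(1+\eta)p[\widetilde V]-\eta\,\bar c(s,a)\le V'(s).$$

In both cases $\mathcal TV'(s)\le V'(s)$. ∎

### A.6 Proof of Theorem 5

Let $\ell_0$ be the first layer with $\lambda_{\ell_0}\ge2\log(1536B^3M/c_{\min}^2)$. Then

$$\lambda_{\ell_0}\le C\Lambda_M,\qquad2\eta B\le\frac{c_{\min}}{48BM}\le\frac{v_t}{48BM}.$$

Let $V_t$ and $\widetilde V_t$ be the two value functions at step $t$. Put $W_t=V^\star-\widetilde V_t$ if all currently published pairs are valid, and $W_t=0$ otherwise. By the proof of Theorem 4, $W_t$ takes values in $[0,B]$. It is $\mathcal F_t$-measurable and vanishes at $g$.

Let $\ell_t=\ell(s_t,a_t)$. If step $t$ is stored and $\ell_t\le\ell_0$, put $\bar u_t=\min\{1,u_{\ell_t}(s_t,a_t)\}$. Otherwise put $\bar u_t=0$. Let $o_t$ indicate that step $t$ is discarded and $\ell_t\le\ell_0$.

Since $\sum_{\ell\le\ell_0}\lambda_\ell\le2\lambda_{\ell_0}$, Lemma 1 gives

$$\sum_t\bar u_t\le C\Gamma_M,\qquad\sum_to_t\le C\Upsilon_M.\tag{10}$$

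It also shows that, on $\mathcal E$, the function $W_t$ changes at most $18m\lambda_{\ell_0}\le C\Gamma_M$ times.

**Step 1: one step.** Work on $\mathcal E$. Let $q\in\mathcal C(s_t,a_t)$ satisfy $q[V_t]=V_t(s_t)$. By Theorem 4,

$$q[\widetilde V_t]\le V_t(s_t)\le\widetilde V_t(s_t)+\eta B.$$

Since $\Delta_t=p[\widetilde V_t]-\widetilde V_t(s_t)+\mathbb P_tW_t-W_t(s_t)$, we obtain

$$\Delta_t\le\big(p[\widetilde V_t]-q[\widetilde V_t]\big)+\eta B+\mathbb P_tW_t-W_t(s_t).$$

We bound the bracket by Lemma 2.

- If $\ell_t>\ell_0$, use layer $\ell_0$. The bracket is at most $\eta B$.
- If $o_t=1$, it is at most $2B$.
- Otherwise use layer $\ell_t$, together with $\sqrt{\bar c(s_t,a_t)+\mathbb V_t\widetilde V_t}\le\sqrt{v_t}+\sqrt{\mathbb V_tW_t}$.

In all cases $\Delta_t-y'_t\le\mathbb P_tW_t-W_t(s_t)$, where

$$y'_t=\frac{v_t}{48BM}+3\sqrt{\bar u_tv_t}+3\sqrt{\bar u_t\mathbb V_tW_t}+4B\bar u_t+2Bo_t.$$

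**Step 2: the gaps.** Fix a finite time $T$, and put

$$G=\sum_{t\le T}\chi_t\Delta_t,\qquad X=\sum_{t\le T}\chi_tv_t,\qquad\Omega=\sum_{t\le T}\chi_t\mathbb V_tW_t.$$

Apply Lemma 3 with $F_t=W_t$, $b=B$ and $y_t=\Delta_t$. The sum involving $H_t$ telescopes inside each window, with three kinds of leftover terms:

- The term from the start of a window is nonpositive.
- The term from its end vanishes if the window is complete. At most one window is incomplete, and it contributes at most $3B^2$.
- Each change of $W_t$ contributes at most $3B^2$.

So that sum is at most $CB^2\Gamma_M$. By (10) and the Cauchy–Schwarz inequality,

$$G+\frac{\Omega}{4B}\le\frac{X}{24BM}+C\sqrt{\Gamma_MX}+C\sqrt{\Gamma_M\Omega}+CB(\Gamma_M+\Upsilon_M+\iota').$$

The term $C\sqrt{\Gamma_M\Omega}$ is at most $\Omega/(4B)+C^2B\Gamma_M$. Hence

$$G\le\frac{X}{24BM}+C\sqrt{\Gamma_MX}+CB(\Gamma_M+\Upsilon_M+\iota').\tag{11}$$

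**Step 3: the variances.** Let $U$ be as in (2). Apply Lemma 3 with $F_t=\sigma^2-U$, $b=\sigma^2$, $y_t=v_t$ and $y'_t=3B\Delta_t$. Each window contributes at most $3\sigma^4$ to the telescoping sum. Therefore

$$X\le6BG+\tfrac32\sigma^2M+16\sigma^2\iota'.\tag{12}$$

**Step 4: conclusion.** Substitute (12) into (11) and use $\sigma^2\le2B^2$. The first term of (11) is at most $G/4+CB\iota'$. The second is at most

$$G/4+C\sigma\sqrt{M\Gamma_M}+CB(\Gamma_M+\iota').$$

Rearranging proves the first bound of the theorem, uniformly in $T$. The second follows from (12) and $B\sigma\sqrt{M\Gamma_M}\le\sigma^2M+B^2\Gamma_M$. ∎

## B DETAILS OF THE HARD INSTANCES

Put

$$D=nd-1,\qquad p_0=\frac{\sigma^2}{3B^2},\qquad\gamma=\frac{4\Delta}{p_0B},\qquad N_0=\frac1{p_0\gamma^2}=\frac{\sigma^2}{48\Delta^2}.$$

The hypotheses of Theorem 6 give $D\ge16$, $1/B\le p_0\le1/4$, $\gamma\le1/8$ and $N_0\ge256$.

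**The network.** The agents always occupy a common node, and every step costs each of them $1$. In the congestion model, this corresponds to an efficiency factor equal to the reciprocal of the congestion, as in Chavan et al. (2025).

At $s_{init}$ each agent has $2^d$ links. A fixed surjection maps the joint actions onto a set of *arms* $a\in\mathbb R^D$ with $\|a\|_1\le1$. Under the parameter $x\in[-1,1]^D$, arm $a$ leads to a deterministic detour of $B$ steps with probability

$$\pi_x(a)=p_0\big(1-\gamma\langle a,x\rangle\big).$$

Otherwise it leads directly to $g$.

**The assumptions.** Take $\theta^\star=(1,x)$. The features at $s_{init}$ are $(p_0,-p_0\gamma a)$ for the detour and $(1-p_0,p_0\gamma a)$ for $g$. A deterministic move has feature $(1,0)$, and all other features vanish. Then Assumption 2 holds. Assumption 4 holds with $\psi=w^\star=1$.

We have $V^\star(s_{init})\le1+\frac98p_0B\le B$, so $B_\star=B$. The function $U=V^\star+2p_0B^2\mathbb 1\{s=s_{init}\}$ satisfies (2). So $\sigma_\star^2\le B+2p_0B^2\le\sigma^2$. The gap of arm $a$ is

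$$4\Delta\Big(\max_{a'}\langle a',x\rangle-\langle a,x\rangle\Big).$$

**Information in one episode.** The probabilities $\pi_y(a)$ also make sense for $y\in[-2,2]^D$, and they satisfy $\pi_y(1-\pi_y)\ge p_0/2$. Bounding the Bernoulli divergence by the chi-squared divergence gives

$$\mathrm{kl}\big(\pi_x(a),\pi_y(a)\big)\le\frac{2\langle a,x-y\rangle^2}{N_0}.\tag{13}$$

### B.1 Proof of Theorem 6: the term $(nd)^2$

By Lemma 6, there is a set $\mathcal X\subset\{-1,1\}^D$ with $\log|\mathcal X|\ge0.316D$ and pairwise Hamming distances above $D/8$. Take the arms $x'/D$ for $x'\in\mathcal X$, and the parameter $x\in\mathcal X$. The arm $x/D$ is optimal, and every other arm has gap at least $\Delta$.

Let $T=\lfloor D^2N_0/100\rfloor\le K$. Fix a learner, and let $P_y$ be the law of the arms and outcomes of the first $T$ episodes under $y$. Let $\mu$ be uniform on $\{-2,2\}^D$, and put $Q=\sum_y\mu(y)P_y$.

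For $x\in\mathcal X$, let $\mu_x$ draw the coordinates independently, with $y_j=2x_j$ with probability $3/4$ and $y_j=-2x_j$ otherwise. Under $\mu_x$, the vector $y$ has mean $x$ and covariance $3I$. Moreover,

$$\mathrm{KL}(\mu_x\|\mu)=D\big(\tfrac34\log\tfrac32+\tfrac14\log\tfrac12\big)\le0.131D.$$

Jensen's inequality gives, for every history $\omega$,

$$\log Q(\omega)\ge\mathbb E_{y\sim\mu_x}\log P_y(\omega)-\mathrm{KL}(\mu_x\|\mu).$$

Every arm satisfies $\mathbb E_{y\sim\mu_x}\langle a,x-y\rangle^2=3/D$. In the chain rule for $\mathrm{KL}(P_x\|P_y)$, the arms are distributed according to $P_x$, which does not involve $y$. Hence (13) gives

$$\mathrm{KL}(P_x\|Q)\le0.131D+\mathbb E_{y\sim\mu_x}\mathrm{KL}(P_x\|P_y)\le0.131D+\frac{6T}{DN_0}\le0.191D .$$

Estimate $x$ by the most frequently played arm. By Lemma 5, the probability of success, averaged over $x\in\mathcal X$, is at most

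$$\frac{0.191D+\log2}{0.316D}\le\frac34.$$

So for some $x$, with probability at least $1/4$, at least half of the first $T$ episodes use a suboptimal arm. On that event,

$$G_K\ge\frac{T\Delta}2\ge\frac{(nd)^2\sigma^2}{C\Delta}.\tag{14}$$

### B.2 Proof of Theorem 6: the logarithmic terms

If $\delta>1/8$, part (a) already follows from (14). So assume $\delta\le1/8$.

Take the unit vectors $\mathbf e_1,\dots,\mathbf e_D$ as arms. Consider the parameters $x^1=\mathbf e_1/4$ and $x^j=\mathbf e_1/4+\mathbf e_j/2$ for $j\ge2$. In each of these instances the smallest positive gap is $\Delta$.

Let $T=\lfloor(D-1)N_0\log(1/(4\delta))\rfloor$. Stop the run after $K$ episodes, or after the $T$-th use of an arm other than $\mathbf e_1$, whichever comes first. Under $x^1$, some arm $\mathbf e_j$ with $j\ge2$ is used at most $T/(D-1)$ times in expectation. By (13), the divergence from the stopped law under $x^1$ to the stopped law under $x^j$ is at most $\frac12\log(1/(4\delta))$.

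Let $A$ be the event that fewer than $T$ of the $K$ episodes use an arm other than $\mathbf e_1$. This event is determined by the stopped history. There are two cases.

- If $A$ has probability at most $1/2$ under $x^1$, then $G_K\ge T\Delta$ with probability at least $1/2$ under $x^1$.
- Otherwise, Lemma 5 shows that $A$ has probability at least $\delta$ under $x^j$. On $A$ we then have $G_K\ge(K-T)\Delta$.

The hypothesis on $K$ gives $K\ge2T$. So in either case, $G_K\ge nd\,\iota\,\sigma^2/(C\Delta)$ with probability at least $\delta$. Taking the larger of this bound and (14) proves part (a).

For part (b), use the same two cases with $\delta=K^{-1/2}$. The hypothesis on $K$ now gives $\sqrt K\ge2T$. In either case,

$$\mathbb EG_K\ge\frac{T\Delta}2\ge\frac{nd\,\sigma^2\log K}{C\Delta}.$$

Episodes have bounded length, so $\mathbb ER_K=\mathbb EG_K$. Combining this with (14) proves part (b). ∎

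### B.3 Proof of Remark 1

In B.1, choose $\Delta=D\sigma/\sqrt{4800K}$. The hypothesis of the remark gives $\Delta\le\sigma^2/(96B)$, and we have $T=K$. Hence $G_K\ge D\sigma\sqrt K/140$ with probability at least $1/4$.

The difference $R_K-G_K$ has mean zero and variance at most $\frac98p_0B^2K\le\sigma^2K$. By Chebyshev's inequality, it falls below $-3\sigma\sqrt K$ with probability at most $1/9$. Since $1/4-1/9>1/8$, the claim follows. ∎

## C PROOFS OF THE INTERMEDIATE LEMMAS

### C.1 Proof of Lemma 1

Drop the layer index. Call the steps stored between two consecutive publications a *batch*, and treat the steps stored since the latest publication in the same way.

A stored step raises $\operatorname{tr}(\bar\Sigma^{-1}(\Sigma-\bar\Sigma))$ by exactly $u/\beta$, and it has $u\ge e^{-\lambda}$. So a batch has at most $\beta e^\lambda+1$ steps, and its sum of $\min\{1,u\}$ is at most $\beta+1$.

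When a broadcast starts, $\det\Sigma\ge2\det\bar\Sigma$. This holds because $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$.

We have $\nu_z\ge\xi_z\ge\|x_z\|\,\|\Sigma\|^{-1/2}$. By (3), a stored step adds a matrix of trace at most $2m^2\|\Sigma\|^{1/2}$. So it increases $\|\Sigma\|^{1/2}$ by at most $m^2$.

Suppose that $N\le e^{2\lambda}$ steps have been stored so far. Then $\|\Sigma\|^{1/2}\le1+m^2N\le e^{3\lambda}$. The number $J$ of broadcasts so far satisfies $2^J\le\det\Sigma\le e^{6m\lambda}$, so $J\le9m\lambda$. Using $\beta\le1280m\lambda\iota$ and (5),

$$N\le(J+1)(\beta e^\lambda+1)\le25600\,m^2\iota\lambda^2e^\lambda\le0.64\,e^{2\lambda}.$$

Thus $N+1\le e^{2\lambda}$ as well. By induction, the bounds on $N$, $\|\Sigma\|$ and $J$ hold forever.

There are at most $10m\lambda$ batches, and each broadcast causes at most $h_\ell$ discards. This gives the remaining claims. ∎

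### C.2 The error of one backup

**Lemma 2.** On $\mathcal E$, let $q\in\mathcal C_\ell(s,a)$, let $F:\mathcal S\to[0,B]$, and put $\bar u=\min\{1,u_\ell(s,a)\}$. Then

$$|p[F]-q[F]|\le\min\Big\{2B,\ 3\sqrt{\bar u\,\big(\bar c(s,a)+\mathbb VF(s,a)\big)}+4B\bar u\Big\}\le8B\sqrt{\bar u}.$$

*Proof.* Both $p[F]$ and $q[F]$ lie in $[0,2B]$. So we may assume $u=u_\ell(s,a)\le1$.

Put $f_\circ=1$, and $f_z=F(z)-\mathbb PF$ for $z\in\mathcal S$. Then $|f_z|\le B$ and $\sum_zp_zf_z^2=\bar c+\mathbb VF$. Both $p$ and $q$ have total mass $1$ on $\mathcal S$, so

$$|p[F]-q[F]|=\Big|\sum_z(p_z-q_z)f_z\Big|\le2\sum_z\xi_z|f_z|\le2\Big(u\sum_z\nu_zf_z^2\Big)^{1/2}.$$

On $\mathcal E$ we have

$$\nu_z\le p_z+2\xi_z\le p_z+\frac{\nu_z}2+\frac{2\xi_z^2}{\nu_z},$$

and therefore $\nu_z\le2p_z+4\xi_z^2/\nu_z$. It follows that

$$\sum_z\nu_zf_z^2\le2(\bar c+\mathbb VF)+4B^2u.$$

This proves the first inequality. The second follows from $\bar c+\mathbb VF\le\frac54B^2$. ∎

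### C.3 A drift inequality

**Lemma 3.** Let $\chi_t\in\{0,1\}$ and $F_t:\mathcal S\to[0,b]$ be $\mathcal F_t$-measurable. Put $H_t=F_t^2+2bF_t\in[0,3b^2]$. With probability at least $1-e^{-\iota'}$, the following holds for all $T$ and all $y_t,y'_t\ge0$ with $y_t-y'_t\le\mathbb P_tF_t-F_t(s_t)$:

$$\sum_{t\le T}\chi_t\Big(y_t+\frac{\mathbb V_tF_t}{4b}\Big)\le2\sum_{t\le T}\chi_ty'_t+\frac1{2b}\sum_{t\le T}\chi_t\big(H_t(s'_t)-H_t(s_t)\big)+16b\iota'.$$

*Proof.* We have

$$\mathbb P_tH_t-H_t(s_t)=\mathbb V_tF_t+\big(\mathbb P_tF_t-F_t(s_t)\big)\big(2b+\mathbb P_tF_t+F_t(s_t)\big).$$

The last factor lies in $[2b,4b]$. So the right side is at least $\mathbb V_tF_t+2by_t-4by'_t$.

The map $x\mapsto x^2+2bx$ is $4b$-Lipschitz on $[0,b]$, so $\mathbb V_tH_t\le16b^2\mathbb V_tF_t$. Lemma 4 with $\gamma=1/(32b^2)$ gives

$$\sum_{t\le T}\chi_t\big(\mathbb P_tH_t-H_t(s'_t)\big)\le\frac12\sum_{t\le T}\chi_t\mathbb V_tF_t+32b^2\iota' .$$

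Combine the two inequalities and divide by $2b$. ∎

## D STANDARD RESULTS USED ABOVE

**Lemma 4 (Freedman, 1975).** Let $Z_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[Z_t|\mathcal F_t]=0$ and $|\gamma Z_t|\le1$ for a fixed $\gamma>0$. With probability at least $1-e^{-\iota'}$, for all $T$,

$$\sum_{t\le T}Z_t\le\gamma\sum_{t\le T}\mathbb E[Z_t^2|\mathcal F_t]+\frac{\iota'}{\gamma} .$$

This form follows from $e^x\le1+x+x^2$ for $|x|\le1$ and the maximal inequality for nonnegative supermartingales.

**Lemma 5 (Data processing and Fano inequalities).** For probability laws $P,Q$ and an event $A$,

$$P(A)\log\frac1{Q(A)}\le\mathrm{KL}(P\|Q)+\log2.$$

Consequently, for a finite family $(P_x)_{x\in\mathcal X}$, any law $Q$ and any estimator $\hat x$,

$$\frac1{|\mathcal X|}\sum_xP_x(\hat x=x)\le\frac{\max_x\mathrm{KL}(P_x\|Q)+\log2}{\log|\mathcal X|}.$$

**Lemma 6 (Gilbert–Varshamov bound).** The cube $\{-1,1\}^D$ has a subset with pairwise Hamming distances above $D/8$ and cardinality at least

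$$\exp\Big(D\big(\log2+\tfrac18\log\tfrac18+\tfrac78\log\tfrac78\big)\Big)\ge e^{0.316D}.$$
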